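# Trust Region Algorithms in the $\ell_p$ Norm, $p\neq2$, Can Need Triply Exponentially Many Iterations on Linear Minimax and $L_1$ Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (1983) gave conditions under which the steps of a class of trust region algorithms for minimizing $h(f(x))$ are summable, whichever norm defines the trust region. We study the size of the sum when $f$ is affine. Let $T(t)=2^{2^{2^t}}$. For each $\ell_p$ norm with $p\ne2$ and all large $n$, we construct nondegenerate linear minimax and $L_1$ problems in $n$ variables whose starting point is within a constant number of step-bounds of the solution. Every algorithm of the class that starts with its largest permitted step-bound takes at least $T(cn)$ full steps, and moves at least $T(cn)$ step-bounds away from the solution. The same holds for some norms arbitrarily close to the Euclidean norm. The examples have triply exponentially many residuals. Conversely, for affine $f$, zero model matrices and any norm, the total length of the steps before the one that reaches a solution is at most $T(Cn)$ times the initial distance to a solution.

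**Key words:** Trust Region Algorithms, Nonsmooth Optimization, Lower Bounds, Non-Euclidean Norms.

## 1. Introduction

Trust region algorithms for nonsmooth problems often use a non-Euclidean norm, a box being the usual choice for minimax calculations (Madsen, 1975). We show that the choice of norm has a very large effect on the worst case. The problem is

$$\min_{x\in\mathbb R^n}F(x)=h(f(x)),\tag{1.1}$$

where $h$ is convex on $\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable.

We consider the class of algorithms of Yuan (1983). Given $x_k$, a step-bound $\Delta_k\le\bar\Delta$ and a symmetric matrix $B_k$, the step $d_k$ is a global minimizer of

$$\phi_k(d)=h(f(x_k)+\nabla^Tf(x_k)d)+\tfrac12d^TB_kd\quad\text{subject to}\quad\|d\|\le\Delta_k.\tag{1.2}$$

The step is accepted if it reduces $F$. If

$$F(x_k)-F(x_k+d_k)\ge c_2[F(x_k)-\phi_k(d_k)],\tag{1.3}$$

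then the next step-bound satisfies

$$\|d_k\|\le\Delta_{k+1}\le\min\{c_1\|d_k\|,\bar\Delta\},\tag{1.4}$$

and otherwise it lies between $c_3\|d_k\|$ and $c_4\|d_k\|$. The constants are positive, with $c_1\ge1$, $c_2<1$ and $c_3\le c_4<1$. The matrices are arbitrary subject to

$$\|B_k\|\le c_5+c_6\sum_{i=1}^k\Delta_i.\tag{1.5}$$

Yuan proves, for any norm, that $\sum\|d_k\|$ is finite if the iterates stay in a neighbourhood of a solution $x^*$ where two conditions hold. Condition (I) is quadratic growth of $F$. Condition (II) asks that the linearization at $x$ achieve a fixed fraction of $F(x)-F(x^*)$ within distance $\|x-x^*\|$. He verifies both for minimax and $L_1$ problems under strict complementarity and second order sufficiency. If $f$ is affine in such a problem, both hold on every bounded set. It is then natural to hope for a moderate bound on the sum in terms of $\|x_1-x^*\|$ and the step-bound.

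Such a bound is known for the Euclidean norm. When $f$ is affine and $B_k=0$, each iteration minimizes a convex function over a ball, as in the boxstep method of Marsten, Hogan and Blankenship (1975). Gruntkowska, Li, Rane and Richtárik (2025) show that Euclidean balls of radius $\Delta$ give a solution within

$$\big\lceil\|x_1-x^*\|_2^2/\Delta^2\big\rceil\tag{1.6}$$

iterations, in every dimension. Richtárik and Li (2026) show that the square is needed when the dimension is unrestricted, and that a linear bound holds in fixed dimension.

For other norms, Gruntkowska and Richtárik (2025) prove that each iteration divides $F-F(x^*)$ by at least $1+\Delta/\|x_{k+1}-x^*\|$. They also give a planar example in which $\|x_k-x^*\|_\infty$ increases, and Richtárik and Qian (2026) give related examples for a linearized method. These results do not determine how far the iterates can move away, or how many iterations may be needed.

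We answer both questions up to a constant in the top exponent. The lower bound is for the following *admissible norms*: the $\ell_p$ norms with $1\le p\le\infty$, $p\ne2$, and the norms

$$\|x\|=\Big(\sum_j\|x^{(j)}\|_p^2\Big)^{1/2},\qquad 1<p<\infty,\quad p\ne2,\tag{1.7}$$

where the $x^{(j)}$ are consecutive triples of coordinates, the last group possibly being shorter. As $p\to2$, the ratio of (1.7) to the Euclidean norm tends to one uniformly in $n$.

Section 2 shows that certain polygons, called tracks, are followed by every algorithm of the class on suitable linear problems. Section 3 constructs very long polygons that satisfy only an angle condition. Section 4 converts them into tracks. The result is that, for an admissible norm, $\Delta_1=\bar\Delta$ and $\|x_1-x^*\|\le K\bar\Delta$ with $K$ independent of $n$, both the number of iterations and $\max_k\|x_k-x^*\|/\bar\Delta$ can exceed

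$$T(cn),\qquad\text{where }T(t)=2^{2^{2^t}}.\tag{1.8}$$

Section 5 proves the upper bound $T(Cn)$ for every norm when $f$ is affine and $B_k=0$.

Some of the tools have precedents. Convex counterexamples are built from prescribed level sets by Bolte and Pauwels (2022). Thin helices are used to make long curves by Daniilidis, Deville and Durand-Cartagena (2018). The averaging of support functions in Section 5 descends from the mean width argument for Euclidean descent curves of Manselli and Pucci (1991) and Daniilidis, David, Durand-Cartagena and Lemenant (2015).

## 2. Minimax and $L_1$ Problems

Let $\|\cdot\|$ be any norm and $\|\cdot\|_*$ its dual. A *track* of length $N$ consists of points $x_1,\dots,x_{N+1}$, a target $x^*$, a number $\Delta>0$ and nonzero vectors $\sigma_1,\dots,\sigma_N$ such that, with $d_k=x_{k+1}-x_k$,

$$\|d_k\|=\Delta,\qquad\sigma_k^Td_k=\|\sigma_k\|_*\Delta,\tag{2.1}$$

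$$\sigma_k^T(x-x_{k+1})>0\qquad\text{for }x\in\{x_{k+2},\dots,x_{N+1},x^*\}.\tag{2.2}$$

Its *offset* is $\|x_1-x^*\|/\Delta$. Scaling a track does not change its offset.

**Lemma 2.1** *Fix $c_2,c_5,c_6$ and a track with $\Delta=\bar\Delta$. For $h=\|\cdot\|_\infty$, and also for $h=\|\cdot\|_1$, there is an affine $f$ with $m\le2nN+n+1$ that has the following properties. The only minimizer of $F$ is $x^*$, and strict complementarity and second order sufficiency hold there. Every algorithm of the class that starts at $x_1$ with $\Delta_1=\bar\Delta$ generates $x_2,\dots,x_{N+1}$.*

**Proof** Let $U_k=\{x:\|x-x_k\|\le\bar\Delta\}$, and let $\mathcal A_k$ consist of the $2n$ affine functions

$$-\sigma_k^T(x-x_{k+1})\pm\varepsilon(x-x_{k+1})_i,\qquad i=1,\dots,n.$$

By (2.2) we can choose $\varepsilon>0$ so that they are all negative at $x_{k+2},\dots,x_{N+1},x^*$. They vanish at $x_{k+1}$. By (2.1), their maximum is at least $\varepsilon\|x-x_{k+1}\|_\infty$ on $U_k$.

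We define functions $F_k$ backwards. In the minimax case, $F_{N+1}$ is the maximum of the $n$ components of $x-x^*$ and of minus their sum, and

$$F_k=\max\Big\{F_{k+1},\;F_{k+1}(x_{k+1})+w_k\max_{a\in\mathcal A_k}a\Big\}.$$

In the $L_1$ case, $F_{N+1}(x)=\|x-x^*\|_1$ and

$$F_k=F_{k+1}+w_k\sum_{a\in\mathcal A_k}\max\{0,a\}.$$

Take $w_k$ sufficiently large. Then $F_k\ge F_{k+1}$, with equality near $x_{k+2},\dots,x_{N+1},x^*$, and

$$F_k(x)\ge F_k(x_{j+1})+\|x-x_{j+1}\|_\infty,\qquad x\in U_j,\tag{2.3}$$

holds for $j=k$. (In the $L_1$ case we use that $F_{k+1}$ is Lipschitz.) For $j>k$, inequality (2.3) is inherited from $F_{k+1}$. Hence $F_1$ satisfies (2.3) for all $j$, and $x^*$ is its only minimizer.

Let $U$ be a bounded open set that contains $x^*$ and every $U_k$. In the minimax case, add one constant to all the affine pieces of $F_1$ to make them positive on $U$, and take them as the components of $f$. In the $L_1$ case, the identity $\max\{0,a\}=\frac12|a|+\frac12a$ expresses $F_1$ as a sum of moduli of affine functions plus one affine term. Add a constant to make that term positive on $U$, and take it as the last component. In both cases $h(f)\ge F_1+\text{constant}$, with equality on $U$.

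At $x^*$ the minimax problem has $n+1$ active components, with unique multipliers $1/(n+1)$. In the $L_1$ problem only the components of $x-x^*$ vanish there, and their multipliers are zero. So strict complementarity holds. The active gradients span $\mathbb R^n$, so second order sufficiency holds trivially.

Finally, let $\beta$ be a Lipschitz constant, with respect to $\|\cdot\|_\infty$, of all the functions $\frac12d^TBd$ on $\|d\|\le\bar\Delta$ with $\|B\|\le c_5+c_6N\bar\Delta$. Multiply $f$ by a number $\lambda>\beta$ such that $c_2(1+\beta/\lambda)\le1$.

Suppose that iteration $k\le N$ starts at $x_k$ with $\Delta_k=\bar\Delta$. By (2.3), the only solution of (1.2) is $x_{k+1}-x_k$. The actual reduction is at least $\lambda\|d_k\|_\infty$, and the predicted reduction exceeds it by at most $\beta\|d_k\|_\infty$. Thus the step is accepted, (1.3) holds, and (1.4) forces $\Delta_{k+1}=\bar\Delta$. $\square$

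## 3. Long Chains

We now relax (2.1). A *$\delta$-chain* of length $N$ in $\mathbb R^D$ consists of points $y_1,\dots,y_{N+1}$, a target $y^*$ and vectors $\nu_1,\dots,\nu_N$ such that, with $v_k=y_{k+1}-y_k$,

$$\|v_k\|_1\le1,\qquad\|\nu_k\|_1\le1,\qquad\nu_k^Tv_k\ge\delta,\tag{3.1}$$

$$\nu_k^T(y-y_{k+1})\ge\delta\qquad\text{for }y\in\{y_{k+2},\dots,y_{N+1},y^*\}.\tag{3.2}$$

Its *offset* is $\|y_1-y^*\|_1$.

The *$W$-refinement* of a chain is obtained by multiplying the points and the target by the integer $W$, and cutting each step into $W$ equal steps that keep its vector $\nu$. After renumbering, (3.1) still holds, and

$$\nu_k^Tv_j\ge\delta\qquad\text{for }k\le j\le k+W,\tag{3.3}$$

$$\nu_k^T(y-y_{k+1})\ge\delta W\qquad\text{for }y=y^*\text{ and for }y=y_j,\ j\ge k+W+1.\tag{3.4}$$

Indeed, $\nu_k^Tv_j\ge\delta$ whenever step $j$ comes from the same original step as step $k$, or from the next one. This gives (3.3), and gives (3.4) for points on these two original steps. For the other points, (3.4) follows from (3.2) by convexity.

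It is easy to make a long chain if $\delta$ may be small.

**Lemma 3.1** *For each integer $L\ge1$ there is a $1/(6L)$-chain in $\mathbb R^2$ of length $2^L-1$ and offset at most $1$.*

**Proof** Let $P_i=2^i(i/L,1)$. For $i=0,\dots,L-1$, go from $P_i$ to $P_{i+1}$ in $2^i$ steps equal to $w_i=((i+2)/L,1)$, and attach to them the vector $n_i=(1,-(i+1)/L)$. Then $n_i^Tw_j=(j-i+1)/L\ge1/L$ for $j\ge i$. Moreover $n_i^Ty\le0$ on the segment $[P_i,P_{i+1}]$, while the target $y^*=(2,1)$ has $n_i^Ty^*\ge1$. Divide the points by $3$ and the vectors by $2$. $\square$

The next lemma replaces $\delta$ by a multiple of $\sqrt\delta$, at the cost of two variables.

**Lemma 3.2** *Let $a\ge1$ be an integer and let $r\ge1$. If there is a $1/(128a^2)$-chain in $\mathbb R^D$ of length $N$ and offset at most $r$, then there is a $1/(128a)$-chain in $\mathbb R^{D+2}$ of length $32aN$ and offset at most $32ar$.*

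**Proof** Take the $W$-refinement with $W=32a$, so that $\delta=8/W^2$. Put

$$\theta=\frac{2\pi}{W+2},\qquad\gamma=\frac{1-\cos\theta}{\theta},\qquad z_k=\frac1\theta(\cos k\theta,\sin k\theta),\qquad\mu_k=-\theta z_k.$$

Since $W\ge32$, we have $9/(4W)\le\gamma\le4/W$. Consider the points $(y_k,z_k)$, the target $(y^*,0)$ and the vectors $(\nu_k,\mu_k)$. We have $\mu_k^T(z_{k+1}-z_k)=\gamma$ and

$$\mu_k^T(z_j-z_{k+1})=\frac{\cos\theta-\cos(j-k)\theta}{\theta}.\tag{3.5}$$

If $2\le j-k\le W$, then (3.5) is at least $(\cos\theta-\cos2\theta)/\theta\ge\gamma$, and $\nu_k^T(y_j-y_{k+1})\ge0$ by (3.3). For larger $j$, and for the target, the new coordinates contribute at least $-\gamma$, while the old ones contribute at least $\delta W\ge2\gamma$ by (3.4).

Thus all the scalar products in (3.1) and (3.2) are at least $\gamma$. The steps and vectors have $\ell_1$ norm at most $1+\sqrt2$. Dividing both the points and the vectors by $3$ gives a $\gamma/9$-chain, and $\gamma/9\ge1/(128a)$. Its offset is at most $(Wr+\sqrt2/\theta)/3\le Wr$. $\square$

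Repeated use of this lemma makes the offset large. We remove this defect by letting a shorter chain carry the iterates to the first point of a longer one.

**Theorem 3.3** *For every $D\ge20$ there is a $1/768$-chain in $\mathbb R^D$ of length at least $T(D/10)$ and offset at most $2^{36}$.*

**Proof** For $s\ge1$, take Lemma 3.1 with $L=2^{2^s}$, and apply Lemma 3.2 with $a=2^{2^j}$ for $j=s-1,\dots,0$. The result is a $1/256$-chain $\mathcal C_s$ in $\mathbb R^{2s+2}$ whose length $N_s$ and offset $r_s$ satisfy

$$N_s\ge T(s)+1,\qquad r_s\le2^{5s+2^s}.$$

In particular $r_4\le2^{36}$, and

$$r_{2s}\le N_s-1\qquad\text{for }s\ge4.\tag{3.6}$$

Let $t$ be the largest integer with $5\cdot2^t\le D$. Give each of $\mathcal C_4,\mathcal C_8,\dots,\mathcal C_{2^t}$ its own block of coordinates, which uses at most $5\cdot2^t$ coordinates in all. Run the chains in this order, making the first step of $\mathcal C_{2s}$ at the same time as the last step of $\mathcal C_s$. A finished block stays at its last point.

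The block of $\mathcal C_{2s}$ rests at its own target until $\mathcal C_s$ begins. During the first $N_s-1$ steps of $\mathcal C_s$, it moves in equal steps from that target to the first point of $\mathcal C_{2s}$. These steps have norm at most one by (3.6). The combined target consists of the targets of the blocks, so the offset is $r_4$.

At each step use the vector $\nu$ of the most recently started chain, extended by zeros. The vector of the last step of a chain is therefore used only in the final chain. Hence, when the $k$th vector of a chain is used, every later point required in (3.2) has one of $y_{k+2},y_{k+3},\dots,y^*$ in that block. So all the scalar products in (3.1) and (3.2) are at least $1/256$.

At most three blocks move at once, so dividing the points by $3$ gives a $1/768$-chain. Its length is at least $T(2^t)\ge T(D/10)$. $\square$

## 4. The Lower Bound

We turn a chain into a track by adding a bounded oscillation in further variables. This is the only place where $p\ne2$ is used.

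**Lemma 4.1** *Fix an admissible family of norms and $\delta\in(0,1)$. There is a constant $Q$ such that every $\delta$-chain in $\mathbb R^D$, of length $N$ and offset $r$, gives a track in $\mathbb R^n$ of length at least $N$ and offset at most $Qr$, for each $n\ge Q(D+1)$.*

**Proof** Appending zero coordinates preserves a track, so one dimension $n\le Q(D+1)$ suffices. Replace the chain by its $W$-refinement, where $W$ will depend only on $\delta$ and the family of norms.

*Case 1: $p=\infty$.* Take $W>12/\delta$ copies of $\mathbb R^D$, indexed modulo $W$. Choose $s_k\in\{\pm1\}^D$ with $\nu_k^Ts_k=\|\nu_k\|_1$. Copy $i$ of $x^*$ is $y^*$, and copy $i$ of $x_k$ is $y_k+Z_k^i$, where $Z_1^i=0$ and

$$Z_{k+1}^i=\begin{cases}Z_k^i+2s_k-v_k,&i\equiv k,\\(1-1/W)Z_k^i,&\text{otherwise.}\end{cases}$$

Since $(1-1/W)^{W-1}\le\frac12$, we have $\|Z_k^i\|_\infty\le6$. The step $d_k$ is $2s_k$ in copy $k$, and has norm at most $1+6/W\le2$ in the others. Let $\sigma_k$ be $\nu_k$ in copy $k$ and zero elsewhere. Then (2.1) holds with $\Delta=2$.

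For $k<j<k+W$, (3.3) gives $\sigma_k^Td_j\ge\delta-6/W>0$, which proves (2.2) up to $x_{k+W}$. For later points and the target, (3.4) bounds the left side of (2.2) below by $\delta W-12>0$. The offset is at most $Wr$.

*Case 2: $p=1$.* Take $W>1+8/\delta$ copies of $\mathbb R\times\mathbb R^D$. Each starts at $(0,y_1)$ and has target $(0,y^*)$. In round $k$ the copies move from $y_k$ to $y_{k+1}$, one at a time and in a fixed order. The extra coordinate of the moving copy changes by $\pm(1-\|v_k\|_1)$, with a sign that keeps it in $[-1,1]$. Every step then has norm one.

Consider the step of copy $i$ in round $k$, and let $s\in\{\pm1\}^{D+1}$ be a sign vector of that step. Let $\sigma$ be $s$ in copy $i$, and

$$\tfrac12(0,\nu_k)-s/(W-1)$$

in each of the others. Then $\|\sigma\|_\infty=1$ and (2.1) holds.

Up to the end of round $k+W$, a later step of another copy increases $\sigma^Tx$ by at least $\delta/2-1/(W-1)\ge\delta/4$. A later step of copy $i$ decreases it by at most one, and follows $W-1$ steps of other copies. So (2.2) holds in these rounds.

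In any round $j$, each copy is within distance $2$ of both $(0,y_j)$ and $(0,y_{j+1})$. The blocks of $\sigma$ sum to $\frac12(W-1)(0,\nu_k)$. Hence, for later rounds and the target, (3.4) bounds the left side of (2.2) below by $\frac12(W-1)\delta W-4W>0$. The offset is at most $W^2r$.

*Case 3: $1<p<\infty$.* Put $q=p$ for the $\ell_p$ norm and $q=2$ for (1.7). On $\mathbb R^3$ let $|z|=3^{-1/p}\|z\|_p$, let $e=(1,1,1)$, and let $J$ be the gradient of $|z|^q/q$. The map $J$ is continuous, odd and positively homogeneous of degree $q-1$.

Let $\xi_1,\dots,\xi_W$ be independent and uniformly distributed on the three cyclic shifts of $(2,-1,-1)$, and put $\xi_{k+W}=\xi_k$. Then

$$\mathbb E\xi_k=0,\qquad1\le|\xi_k|\le2,\qquad e^TJ(\xi_k)=\kappa\ne0,\tag{4.1}$$

because the constant $\kappa$ is a positive multiple of $2^{p-1}-2$.

We work with tuples $X=(X^0,\dots,X^D)$ of $\mathbb R^3$-valued functions on this probability space of $3^W$ points, and put

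$$\|X\|=\Big(\sum_a\mathbb E|X^a|^q\Big)^{1/q},\qquad\langle\sigma,X\rangle=\sum_a\mathbb E\,(\sigma^a)^TX^a.$$

Up to a constant factor, this is the required norm in dimension $3^{W+1}(D+1)$. With $J$ applied pointwise, $\langle J(X),X\rangle=\|X\|^q$ and $\|J(X)\|_*=\|X\|^{q-1}$. For $y\in\mathbb R^D$ and $b\in\mathbb R^{D+1}$ write

$$\hat y=(0,y^1e,\dots,y^De),\qquad b\otimes\xi=(b^0\xi,\dots,b^D\xi).$$

Note that $\|\hat y\|\le\|y\|_1$.

We need two estimates whose constants do not depend on $W$ or $D$. First, for each $\zeta>0$ there is $C_\zeta$ such that

$$\|J(X+Y)-J(X)\|_*\le\zeta\|X\|^{q-1}+C_\zeta\|Y\|^{q-1}.\tag{4.2}$$

This holds in $\mathbb R^3$ by continuity and homogeneity, and then in general by Minkowski's inequality. Second, the Marcinkiewicz–Zygmund inequality for independent centred variables, applied to each of the three coordinates, gives $(\mathbb E|\sum_{i=1}^Wt_i\xi_i|^q)^{1/q}\le C'(\sum t_i^2)^{1/2}$ for real $t_i$. Comparing the $\ell_2$ and $\ell_q$ norms on $\mathbb R^W$ and summing over the components, we obtain

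$$\Big\|\sum_{i=1}^W\beta_i\otimes\xi_i\Big\|\le C'W^{\max\{1/q,1/2\}}\max_i\|\beta_i\|_q.\tag{4.3}$$

The track will be

$$x_k=\hat y_k+Z_k,\qquad x^*=\widehat{y^*},\qquad Z_1=0,\qquad Z_{k+1}=(1-1/W)Z_k+b_k\otimes\xi_k,$$

with $\sigma_k=J(d_k)$ and nonrandom vectors $b_k$. By (4.2) there is $\tau>0$ such that $|\mathbb Ee^TJ(\xi_k+g)-\kappa|\le|\kappa|/2$ for every single component $g$ with $\|g\|\le\tau$. Define

$$A_0=2/\tau+(2/|\kappa|)^{1/(q-1)},\qquad\Delta=2+2A_0,\qquad A=A_0+\Delta+2.$$

We choose the $b_k$ inductively with $\|b_k\|_q\le A$. If the earlier ones satisfy this bound, the coefficient of each $\xi_i$ in $Z_k$ has norm at most $A/(1-(1-1/W)^W)\le2A$. Then (4.3) gives

$$\|Z_k\|\le\varepsilon W,\qquad\text{where }\varepsilon=2AC'W^{\max\{1/q,1/2\}-1}.\tag{4.4}$$

Here $\varepsilon\to0$ as $W\to\infty$, and we assume $\varepsilon\le1$. Thus $d_k=g+b_k\otimes\xi_k$, where $g=\hat v_k-Z_k/W$ has norm at most $2$.

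For $a=1,\dots,D$ put

$$t_a=\max\{\|g^a\|/\tau,\ (2|\nu_k^a|/|\kappa|)^{1/(q-1)}\}.$$

If $t_a>0$, the continuous function $b\mapsto\mathbb Ee^TJ(g^a+b\xi_k)$ has opposite signs at $\pm t_a$, and its modulus there is at least $|\nu_k^a|$. It therefore equals $\nu_k^a$ at some $b_k^a\in[-t_a,t_a]$. If $t_a=0$, then $b_k^a=0$ has this property. The vector $(b_k^1,\dots,b_k^D)$ has $\ell_q$ norm at most $A_0$.

Now $\|d_k\|\le\Delta$ when $b_k^0=0$, and $\|d_k\|\ge\Delta$ when $b_k^0=\Delta+2$. Choose $b_k^0$ between these values so that $\|d_k\|=\Delta$. This completes the induction and gives (2.1), together with the exact identity

$$\langle\sigma_k,\hat y\rangle=\nu_k^Ty\qquad\text{for all }y\in\mathbb R^D.\tag{4.5}$$

It remains to prove (2.2). Let $k<j<k+W$. The function $J(d_k+Z_k/W)=J(\hat v_k+b_k\otimes\xi_k)$ is independent of $\xi_j$, so its pairing with $b_j\otimes\xi_j$ is zero. By (3.3), (4.4) and (4.5),

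$$\langle\sigma_k,d_j\rangle\ge\delta-\Delta^{q-1}\varepsilon-2A\,\|J(d_k)-J(d_k+Z_k/W)\|_*.$$

By (4.2), this is positive for large $W$, uniformly in $k$, $j$ and $D$. Thus (2.2) holds up to $x_{k+W}$. For later points and the target, (3.4), (4.4) and (4.5) bound the left side of (2.2) below by $(\delta-2\Delta^{q-1}\varepsilon)W$, which is also positive for large $W$. The offset is at most $Wr$. $\square$

**Theorem 4.2** *For each admissible family of norms there are positive constants $K$, $c$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\bar\Delta,c_1,\dots,c_6$ be given. There are a linear minimax problem and a linear $L_1$ problem in $n$ variables, each having a unique solution $x^*$ that satisfies strict complementarity and second order sufficiency, and there is a point $x_1$ with*

$$\|x_1-x^*\|\le K\bar\Delta,$$

*such that every algorithm of the class, started at $x_1$ with $\Delta_1=\bar\Delta$, makes at least $T(cn)$ accepted steps of length $\bar\Delta$ without reaching $x^*$. Moreover*

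$$\max_k\|x_k-x^*\|\ge T(cn)\bar\Delta.\tag{4.6}$$

**Proof** Take $\delta=1/768$ and $D=\lfloor n/Q\rfloor-1$. Theorem 3.3 and Lemma 4.1 give a track of length $N\ge T(D/10)$ and offset at most $K=2^{36}Q$. Scale it so that $\Delta=\bar\Delta$, and apply Lemma 2.1.

By (2.1) and (2.2), the points $x_1,\dots,x_{N+1}$ are at least $\bar\Delta$ apart. If they all lie within $\rho\bar\Delta$ of $x^*$, a comparison of volumes gives $N\le(1+2\rho)^n$. Both conclusions follow for large $n$ with $c=1/(20Q)$. $\square$

## 5. The Upper Bound

In this section $|\cdot|$ denotes the Euclidean norm of a vector, or the size of a finite set. Suppose that points $y_1,\dots,y_{M+2}$ and vectors $\nu_1,\dots,\nu_M$ in $\mathbb R^n$ satisfy, for $k\le M$,

$$|y_{k+1}-y_k|\le1,\qquad|\nu_k|\le1,\qquad\nu_k^T(y_j-y_k)\ge\frac1{2\sqrt n}\quad(j>k).\tag{5.1}$$

Put $l_k(u)=\min_{j\ge k}u^Ty_j$, which is concave in $u$ and nondecreasing in $k$. A *window* is a nonempty set $I=\{a,\dots,b-1\}\subset\{1,\dots,M\}$. Define

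$$S_I=\operatorname{conv}(\{0\}\cup\{\nu_k:k\in I\}),\qquad g_I=l_b-l_a,\qquad G_I(\alpha)=\{u\in S_I:g_I(u)\ge\alpha|I|\}.$$

If $g_I(u)>0$, then $g_I(u)=l_b(u)-u^Ty_k$ for some $k\in I$. Hence $0\le g_I\le|I|$ on $S_I$. Also $l_b(v)-v^Ty_k\ge-|I|$ for $v\in S_I$ and $k\in I$, since this holds at the generators of $S_I$ by (5.1). Concavity therefore gives, for $0<\alpha\le1$,

$$(1-\alpha/4)\,G_I(\alpha)+(\alpha/4)\,S_I\subset G_I(\alpha/2).\tag{5.2}$$

Let $\eta_i=2^{-(n+4)10^i}$. For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$. Call a window *$E$-flat* if there is a subspace $V\subset E$ such that all its vectors $\nu_k$ are within $\eta_{\dim V}$ of $V$.

**Lemma 5.1** *Let $\dim E=i$. If a window $I$ contains an $E$-flat window $I_0$ with $|I_0|\ge2^{i-n}|I|$, then $G_I(\eta_i)$ is nonempty and*

$$\operatorname{vol}_iP_EG_I(\eta_i)\ge\eta_i\operatorname{vol}_iP_ES_I.\tag{5.3}$$

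**Proof** We use induction on $i$. No window is $\{0\}$-flat, because $|\nu_k|\ge1/(2\sqrt n)>\eta_0$. Let $i\ge1$ and write $\eta=\eta_{i-1}$. Then $\eta_i=\eta^{10}$ and $\eta\le\min\{1/32,\,1/(16n),\,2^{-n}\}$.

First we show that, if a window $J$ satisfies the hypothesis of the lemma for a hyperplane $E'$ of $E$, then

$$\operatorname{vol}_iP_EG_J(\eta/2)\ge\eta^4\operatorname{vol}_iP_ES_J.\tag{5.4}$$

For $w\in S'=P_{E'}S_J$, let $\chi(w)$ be the length of the fibre of $P_ES_J$ over $w$, and let $\chi^*$ be its maximum. Since $\chi$ is concave, the set where $\chi\ge\eta\chi^*/(2n)$ contains a copy of $S'$ scaled by $1-\eta/(2n)$. Its complement in $S'$ thus has relative volume at most $\eta/2$.

By the induction hypothesis, the points of $P_{E'}G_J(\eta)$ with $\chi\ge\eta\chi^*/(2n)$ fill at least a fraction $\eta/2$ of $S'$. Over each of them, (5.2) shows that a fraction $\eta/4$ of the fibre lies in $P_EG_J(\eta/2)$. So the left side of (5.4) is at least $\eta^3\chi^*\operatorname{vol}_{i-1}S'/(16n)$, which proves (5.4).

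Call a window *full* if it is not $E'$-flat for any hyperplane $E'$ of $E$. Starting from the left, cut $I_0$ into shortest full windows, leaving a remainder that is empty or not full. If the remainder contains at least half of $I_0$, then the induction hypothesis and (5.4) apply to $I$, and the lemma follows. So suppose that the full windows cover at least half of $I_0$. Then $I_0$ is full, and being $E$-flat, it has all its vectors within $\eta_i$ of $E$.

Each of these full windows $J$ satisfies (5.4). Indeed, if $i\ge2$, a single index is not full, so deleting the last index of $J$ leaves an $E'$-flat window of at least half the length. If $i=1$, then $J=\{k\}$, and $t\nu_k\in G_J(\eta/2)$ for $\frac12\le t\le1$.

By fullness we can choose $i$ vectors $\nu_k$, $k\in J$, in succession, so that the $(j+1)$st is further than $\eta_j$ from the span of the projections onto $E$ of the first $j$. Its own projection is then further than $\eta_j/2$ from that span. These projections and the origin are the vertices of a simplex in $P_ES_J$, of volume at least $\prod_{j<i}\eta_j/(2n)\ge\prod_{j<i}\eta_j^2\ge\eta^3$. Hence

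$$\operatorname{vol}_iP_EG_J(\eta/2)\ge\eta^7.\tag{5.5}$$

We now add the contributions of the full windows. For $w\in P_ES_{I_0}$, let $U(w)=\{u\in S_{I_0}:P_Eu=w\}$ and

$$H_k(w)=\max_{u\in U(w)}\big[l_k(u)-(u-w)^Ty_k\big]+\eta_ik.$$

Since $|u-w|\le\eta_i$ on $U(w)$, the numbers $H_k(w)$, $k\le M+1$, are nondecreasing in $k$. Also $H_k(w)\le w^Ty_k+\eta_ik$.

Let $J=\{a',\dots,b'-1\}$ be one of the full windows, and let $w=P_Eu$ with $u\in G_J(\eta/2)$. For some $k\in J$ we have $l_{b'}(u)\ge u^Ty_k+\eta|J|/2$. Therefore

$$H_{b'}(w)\ge w^Ty_k+\eta_ik+\tfrac12\eta|J|\ge H_{a'}(w)+\tfrac12\eta|J|.$$

Write $I_0=\{a,\dots,b-1\}$. Summing over $J$ and using (5.5), we find

$$\int_{P_ES_{I_0}}(H_b-H_a)\,dw\ge\tfrac14\eta^8|I_0|.\tag{5.6}$$

On the other hand, put $\bar g(w)=\max_{u\in U(w)}g_{I_0}(u)/|I_0|\in[0,1]$. Using the maximizer for $H_b(w)$ in the definition of $H_a(w)$ gives

$$H_b(w)-H_a(w)\le(\bar g(w)+2\eta_i)|I_0|.$$

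Euclidean unit balls have volume less than $6$ in every dimension. So (5.6) shows that the set where $\bar g\ge\eta^9$ has volume at least

$$\tfrac14\eta^8-12\eta^{10}-6\eta^9\ge6\eta_i.$$

This set lies in $P_EG_I(\eta_i)$, because $S_{I_0}\subset S_I$, $g_I\ge g_{I_0}$ and $\eta^9|I_0|\ge\eta_i|I|$. Both assertions follow. $\square$

**Theorem 5.2** *There is an absolute constant $C$ with the following property. Let $\|\cdot\|$ be any norm on $\mathbb R^n$, let $f$ be affine, let $F$ have a minimizer $x^*$, and let $B_k=0$ for all $k$. If $x_{N+1}$ is not a minimizer, then*

$$N\Delta_1\le\sum_{k=1}^N\|d_k\|\le T(Cn)\,\|x_1-x^*\|.\tag{5.7}$$

**Proof** Assume $N\ge1$. For $k\le N$, the point $x_{k+1}$ minimizes the convex function $F$ over the trust region, but not over $\mathbb R^n$. The optimality condition therefore supplies a nonzero subgradient at $x_{k+1}$ whose negative is normal to the trust region. Normalizing that negative, we obtain $\sigma_k$ with

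$$\|\sigma_k\|_*=1,\qquad\sigma_k^Td_k=\|d_k\|=\Delta_k,\qquad\sigma_k^T(x-x_{k+1})\ge0\ \text{ whenever }F(x)\le F(x_{k+1}).\tag{5.8}$$

The model is exact, so (1.3) holds and $\Delta_{k+1}\ge\Delta_k$. This gives the first inequality in (5.7).

By John's theorem we can choose coordinates in which $|x|\le\|x\|\le\sqrt n\,|x|$. Translate and scale so that $x^*=0$ and $\Delta_1=1$. Then $R=\|x_1\|>1$. Cut each $d_k$ into $\lceil\Delta_k\rceil$ equal steps, whose norms lie in $[\frac12,1]$, and attach $\sigma_k/\sqrt n$ to them. Call the resulting points $y_1,\dots,y_{M+1}$, and put $y_{M+2}=0$. By (5.8) and convexity, (5.1) holds. Moreover $\sum_{k\le N}\|d_k\|\le M$.

Put $\eta=\eta_n$ and $b_s=\lceil R\rceil(8/\eta)^s$. Consider the windows $I_s=\{b_{s-1},\dots,b_s-1\}$, $s\ge1$, for which $b_s\le M+1$. Every window is $\mathbb R^n$-flat. So Lemma 5.1 provides $u_s$ with $|u_s|\le1$ and $k_s\in I_s$ such that

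$$u_s^T(y_j-y_{k_s})\ge\tfrac12\eta b_s\qquad\text{for all }j\ge b_s.\tag{5.9}$$

Let $z_s=y_{k_s}/b_s$, so that $|z_s|\le2$. Taking $j=M+2$ in (5.9) gives $u_s^Tz_s\le-\eta/2$. For $t>s$, taking $j=k_t$ gives

$$u_s^Tz_t\ge-2b_s/b_t\ge-\eta/4.$$

The points $z_s$ are thus at least $\eta/4$ apart in a ball of radius $2$, so there are at most $(17/\eta)^n$ of them. Consequently

$$M\le2R\,(8/\eta)^{1+(17/\eta)^n}.$$

Since $\eta=2^{-(n+4)10^n}$, the right side is at most $T(Cn)R$ for an absolute constant $C$. $\square$

## 6. Discussion

Fix an admissible norm, and consider linear minimax or $L_1$ problems with $\Delta_1=\bar\Delta$ and $\|x_1-x^*\|\le K\bar\Delta$. Let $N_n$ be the least worst-case number of iterations achieved by an algorithm of the class. Theorems 4.2 and 5.2 give

$$\log\log\log N_n=\Theta(n).$$

For the Euclidean norm the corresponding number is at most $\lceil K^2\rceil$, by (1.6). Thus Yuan's summability theorem holds in every norm, but a quantitative version in terms of the initial distance and the step-bound depends very strongly on the norm. The norms (1.7) show that a distortion of $1+\varepsilon$ is enough to lose (1.6), although $K$, $c$ and $n_0$ then depend on $\varepsilon$.

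The assumption $\Delta_1=\bar\Delta$ can be dropped for the usual rule that sets $\Delta_{k+1}=\min\{2\|d_k\|,\bar\Delta\}$ when (1.3) holds. Extend the first step of the track backwards by steps of lengths $\Delta_1,2\Delta_1,\dots$, all less than $\bar\Delta$, and give them the vector $\sigma_1$. The construction in Lemma 2.1 applies with these radii, and the initial distance increases by less than $2\bar\Delta$.

The lower bound uses the cap $\bar\Delta$, which is part of Yuan's class, and exact solutions of (1.2). It is a bound in terms of the number of variables only, since the examples have about $2nN$ residuals and no bound is imposed on their coefficients. We have not determined the worst case when $m$ is polynomial in $n$. The upper bound needs no growth condition, but it is proved only for affine $f$ and $B_k=0$.
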